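\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[inline]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}

\title{Collision Avoidance with Blind Spots:\\ A $270^\circ$ Threshold for Emergency Braking in Robot Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must each robot in a fleet see for emergency braking to prevent all collisions?
Mitsch, Ghorbal, Vogelbacher, and Platzer verified that their controller avoids the obstacles it can see, and remarked without proof that a $180^\circ$ field of view for everyone then rules out collisions.
We show that two robots running that controller can collide for every field of view below $360^\circ$, and we determine the threshold for a simpler rule.
Our robots are discs that drive forward, share a maximum deceleration, start at rest, and continuously detect each other by their centers.

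We prove:
\begin{enumerate*}[label=\emph{(\roman*)}]
\item \emph{sufficiency}: with $270^\circ$, any number of robots is collision-free under arbitrary planners if each brakes in a straight line whenever it sees a robot within twice its own stopping distance;
\item \emph{necessity}: below $270^\circ$, every safety net that has bounded emergency acceleration and leaves a robot alone until it has seen another admits a collision, once the bounds on speed, acceleration, and turn rate are large enough; and
\item \emph{the order of the transition}: at $\Delta$ radians below $270^\circ$, the largest ratio of stopping distance to robot diameter that is safe for all accelerations and turn rates is $\Theta\bigl(\Delta^{-3}e^{\pi\sqrt{2/\Delta}}\bigr)$ as $\Delta\to0$. Our rule attains this order, and no such net whose emergency acceleration is limited by the braking rate exceeds it.
\end{enumerate*}
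Sufficiency extends to asynchronous sampling, at an explicit cost in angle and margin. With a larger margin it also extends to decelerations that differ by a factor of up to $\sqrt2$.
\end{abstract}

\section{Introduction}

A robot with a blind spot cannot take responsibility for everything around it.
It can promise to avoid what it sees, and rely on the others to do the same.
Such promises are only useful to a fleet if they add up to the absence of collisions.

Mitsch et al.~\cite{mitsch} formalized the individual promise as \emph{passive orientation safety} and verified a controller that keeps it.
They also remarked, outside their formal results, that no collisions occur if everyone takes responsibility for the $180^\circ$ ahead \cite[Section~6.4]{mitsch}.
This is plausible, since of two robots that approach each other at least one has the other in its front half-plane.
With inertia, however, the sighting may come too late.
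Two robots can gain speed side by side without seeing each other, and when one finally comes into view it is already well inside the other's stopping distance.
The usual safety invariant, that every robot can stop before it reaches its neighbors, is then false.

In this article, we determine the field of view that makes emergency braking safe regardless of speed and agility.
Like \cite{mitsch}, we look for a safety net that runs underneath an arbitrary planner.
Ours consists of a single \emph{stop rule}: brake in a straight line if you see a robot within twice your stopping distance.
The rule needs one bit from the sensor. It uses no communication, no memory, and no knowledge of other robots' velocities.

The proof replaces the distance invariant by an invariant about velocities.
The line of sight between two robots turns in favor of the one with the larger tangential speed.
A robot that gets in front of a close neighbor while keeping it in a blind cone of half-angle $\delta$ must therefore be faster by a factor of $1/\sin\delta$.
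It also recedes at no less than $\cos\delta$ times its own speed.
The neighbor cannot catch up if $\cos\delta\ge\sin\delta$, that is, if the field of view is at least $270^\circ$.

Our contributions, for forward-driving disc robots with a common maximum deceleration, are
\begin{enumerate*}[label=\emph{(\roman*)}]
\item a counterexample to the $180^\circ$ remark in the model of \cite{mitsch} itself (Theorem~\ref{thm:counter}),
\item a proof that the stop rule with $270^\circ$ and continuous sensing is collision-free for every fleet size and all parameter values (Theorem~\ref{thm:main}),
\item a proof that no smaller angle works for all parameter values, for any net of bounded emergency acceleration that waits for a first sighting (Theorem~\ref{thm:attack}), and
\item explicit safe parameter ranges between $180^\circ$ and $270^\circ$, one of which is optimal up to a constant factor near $270^\circ$ (Theorems~\ref{thm:between} and~\ref{thm:rate}).
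\end{enumerate*}
Section~\ref{sec:refined} treats sampling, unequal brakes, and steering while braking.
The proofs are conventional ones and have not been machine-checked.

\section{Related Work}

Passive safety \cite{macek,bouraine} requires a robot to be at rest whenever a collision occurs.
Bouraine et al.~\cite{bouraine} obtain it under limited visibility by treating unseen space as a source of obstacles, and Vaskov et al.~\cite{vaskov} derive the sensor range needed for not-at-fault driving.
Phan et al.~\cite{phan} handle gaps between sensors for stationary obstacles.
These results and those of \cite{mitsch}, which is the closest earlier work, concern the conduct of a single robot.
We ask when such conduct makes an entire fleet safe.

Responsibility-sensitive safety \cite{rss} pursues the same goal for road traffic, with rules that refer to the states of the surrounding vehicles.
Wang et al.~\cite{wang} use straight braking as one fallback that serves all neighbors at once, an idea we adopt.
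Studt and Schildbach~\cite{studt} prove collision avoidance without communication under a finite sensing range, assuming that agents whose safe sets overlap detect each other.
With blind spots, detection can fail in one or both directions at arbitrarily close range.

Roelofsen et al.~\cite{roelofsen} adapt reciprocal velocity obstacles \cite{orca} to a limited field of view and give conditions for safe maneuvering.
We take from that work the observation that a view wider than $180^\circ$ lets a robot move away from everything it does not see.
Velocity obstacle methods select velocities, whereas our threshold is an effect of bounded deceleration.
Chalupka et al.~\cite{chalupka} show that the rotation of the line of sight is a reliable stopping cue for agents with constant velocities.
Kim et al.~\cite{kim} give sufficient conditions for safety under limited sensing with filters that act on attitude as well as position.
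We know of no earlier sharp field-of-view threshold for braking robots.

\section{Preliminaries: Passive Orientation Safety}
\label{sec:prelim}

In \cite[Section~6.4]{mitsch}, a point robot with speed $s$ and a field of view of angular width $\gamma$ moves on circular arcs among obstacles of speed at most $V$.
It makes decisions at most $\varepsilon$ time apart.
It may always brake at rate $b$ along its current arc.
It may instead accelerate at rate $A$ on a new arc of radius $\rho$ if $s/\rho\le\Omega$ at that moment, all \emph{visible} obstacles are beyond a safety margin, and
\begin{equation}\label{eq:cda}
\gamma\rho>\frac{s^2}{2b}+\Bigl(\frac Ab+1\Bigr)\Bigl(\frac A2\varepsilon^2+\varepsilon s\Bigr).
\end{equation}
The margin is $s^2/(2b)+Vs/b$ plus terms for the delay, and \eqref{eq:cda} keeps the braking arc inside the observed sector.
By \cite[Theorem~4]{mitsch}, a moving robot can only touch an obstacle that was invisible when the arc was chosen.

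It is folklore that less than $180^\circ$ is too little even for straight driving.
Two robots that approach a crossing symmetrically, on lines meeting at an angle below $\pi-\gamma$, never see each other.

\section{Robot Motion and Sensor Model}

\subsection{Robot State and Motion}

Robot $i$ has a position $p_i$, a speed $s_i$, and a unit heading vector $d_i$.
Speed and heading are locally Lipschitz in time, and almost everywhere
\begin{equation}\label{eq:dyn}
p_i'=s_id_i,\qquad 0\le s_i\le V,\qquad -b\le s_i'\le A,\qquad \|d_i'\|\le\Omega .
\end{equation}
All parameters are positive.
Robots are discs of diameter $D$, and two of them \emph{collide} if their centers are less than $D$ apart.
The safety proofs apply equally to balls in higher dimensions. The counterexamples are planar.

Robot $i$ \emph{sees} robot $j$ if the angle between $d_i$ and $p_j-p_i$ is less than $\gamma/2$.
Its blind spot is thus a cone around $-d_i$ with half-angle
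\[\delta=\pi-\gamma/2 .\]
We abbreviate $\sigma=\cos\delta$ and $\tau=\tan\delta$.

\subsection{Relative Motion}

Fix two robots, called $1$ and $2$, and let $\{i,j\}=\{1,2\}$.
Let $r=\|p_1-p_2\|$, and let $\psi_i\in[0,\pi]$ be the angle between $d_i$ and $p_i-p_j$.
Then $i$ sees $j$ exactly when $\psi_i>\delta$, and $i$ heads toward $j$ exactly when $\psi_i>\pi/2$.
We always work on an initial time interval on which $r>0$. This suffices to prove $r\ge D$.

\begin{lem}[Relative motion]\label{lem:kin}
We have $r'=s_1\cos\psi_1+s_2\cos\psi_2$, and almost everywhere
\[\psi_i'\le\|d_i'\|+\frac{s_j\sin\psi_j-s_i\sin\psi_i}{r}.\]
\end{lem}

\begin{proof}
The formula for $r'$ is immediate.
Let $n=(p_i-p_j)/r$, and let $\perp$ denote the component orthogonal to $n$.
Then $rn'=s_id_i^\perp-s_jd_j^\perp$, with $\|d_i^\perp\|=\sin\psi_i$ and $\|d_j^\perp\|=\sin\psi_j$.
Since $d_i'$ is orthogonal to $d_i$,
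\[(\cos\psi_i)'=d_i'\cdot n+d_i\cdot n'\ge\sin\psi_i\Bigl(-\|d_i'\|+\frac{s_i\sin\psi_i-s_j\sin\psi_j}{r}\Bigr).\]
Divide by $-\sin\psi_i$ where it is nonzero.
Elsewhere the locally Lipschitz function $\psi_i$ is at an extremum, so $\psi_i'=0$ almost everywhere, while the claimed bound is nonnegative.
\end{proof}

We use the differential invariant principle \cite{platzer} in the following elementary form.
\begin{quote}
(DI)\quad If $h$ is locally Lipschitz, $h\le0$ initially, and $h'\le0$ at almost every time with $h>0$, then $h\le0$ always.
\end{quote}
At almost every time, the derivative of a maximum or minimum of finitely many such functions equals the derivative of each function that attains it.

\section{Safety Verification of Robot Fleets}

Table~\ref{tab:overview} lists the results.
The required field of view depends strongly on what a robot does with its steering during an emergency.

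\begin{table}[h]
\centering\small
\caption{Overview for robots that start at rest and share the braking rate $b$. All rows but the first assume continuous sensing.}
\label{tab:overview}
\begin{tabular}{lll}
\toprule
\textbf{Emergency behavior} & \textbf{Collision freedom} & \textbf{Theorem}\\
\midrule
Brake on the current arc, as in \cite{mitsch} & fails for every $\gamma<360^\circ$ & \ref{thm:counter}\\
Brake straight & for all parameters iff $\gamma\ge270^\circ$ & \ref{thm:main}, \ref{thm:attack}\\
Brake straight, $180^\circ<\gamma<270^\circ$ & if speed, acceleration, or turn rate is small & \ref{thm:between}, \ref{thm:rate}\\
Brake with free steering, $\gamma>180^\circ$ & for all $\Omega$ iff $A\le b\cos\delta$ & \ref{thm:curves}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Passive Orientation Safety Does Not Compose}

\begin{thm}[Collision under passive orientation safety]\label{thm:counter}
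Let $0<\gamma<2\pi$ and $V\ge A\varepsilon$.
Two point robots that follow the controller of Section~\ref{sec:prelim} can start at rest at a small positive distance and reach the same point while both are moving.
\end{thm}

\begin{proof}
Choose $\varphi$ and $\beta$ with
\[\max\{0,(\gamma-\pi)/2\}<\varphi<\min\{\pi/2,\gamma/2\},\qquad 2\varphi<\beta<\gamma .\]
Place one robot at $(0,y_0)$ with heading $(\cos\varphi,\sin\varphi)$, and let the other be its mirror image in the horizontal axis.
Each has the other at bearing $\pi/2+\varphi>\gamma/2$, so neither is visible.
Let $\ell=(A/b+1)A\varepsilon^2/2$.
Both robots choose the arc of radius $\rho=\ell/\beta$ that bends toward the axis.
This is allowed, because $s=0$ and \eqref{eq:cda} reads $\gamma\rho>\ell$.
They accelerate for time $\varepsilon$ and then brake, which takes them an arc length of exactly $\ell$.
The first robot would stop at height $y_0+\rho(\cos(\beta-\varphi)-\cos\varphi)$.
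Since $\varphi<\beta-\varphi<2\pi-\varphi$, this is negative for small $y_0>0$.
So both robots reach the same point of the axis before they stop.
\end{proof}

This does not contradict any theorem of \cite{mitsch}, since each robot hits an obstacle that it had not seen.
At $180^\circ$ the failure already occurs at ordinary scales.
Take $A=b=1\,\mathrm{m/s^2}$, $\Omega=1\,\mathrm{rad/s}$, $V=2\,\mathrm{m/s}$, and $\varepsilon=0.1\,\mathrm s$.
Two robots start $2\,\mathrm m$ apart on very slightly diverging courses and reach $1.9\,\mathrm{m/s}$.
Both may then choose an inward arc of radius $2\,\mathrm m$.
One more cycle and the subsequent braking move each of them $1.08\,\mathrm m$ sideways.

\subsection{Fleet Safety with $270^\circ$}

\paragraph{Modeling}
We make two changes. The emergency stop is straight, and the planner is otherwise unrestricted.

\begin{model}[Stop rule]\label{mod:stop}
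Robot $i$ has an \emph{alarm} if $s_i>0$ and it sees some robot $j$ with
\[\|p_i-p_j\|<D+s_i^2/b .\]
A \emph{run} is any motion satisfying \eqref{eq:dyn} in which $s_i'=-b$ and $d_i'=0$ at almost every time at which $i$ has an alarm.
Initially there is no collision and no alarm.
\end{model}

Every collision-free configuration at rest is a valid initial state.
A static disc is a robot that never moves.

\paragraph{Identification of Safe Controls}
Two robots that meet head-on at speed $s$ need a combined distance of $s^2/b$ to stop.
The margin therefore cannot be reduced, even with a full view.
Since the margin is not maintained against robots in the blind spot, we track the quantities
\[q_i=s_i\sin\min\{\psi_i,\pi/2\},\qquad q=\max\{q_1,q_2\},\qquad m=\max\{s_1,s_2\}.\]
For a robot that heads away from the other, $q_i$ is its tangential speed. For one that heads toward the other, $q_i$ is its full speed.
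A moving robot sees the other exactly when $q_i>s_i\sin\delta$.
Moreover,
\begin{equation}\label{eq:closing}
-s_i\cos\psi_i\le q_i,\qquad\text{and}\qquad -s_i\cos\psi_i\le0\ \text{ if }\psi_i\le\pi/2 .
\end{equation}

\paragraph{Verification}

\begin{lem}[Tangential speed invariant]\label{lem:inv}
Let $\pi/4\le\delta<\pi/2$. In every run of Model~\ref{mod:stop}, every pair satisfies
\begin{equation}\label{eq:inv}
q\le m\sin\delta\quad\lor\quad r\ge D+q^2/b
\end{equation}
for as long as $r$ has stayed positive.
\end{lem}

\begin{proof}
Put $f=q-m\sin\delta$ and $g=D+q^2/b-r$. We apply (DI) to $\min\{f,g\}$.

Suppose that $f,g>0$ at some time.
Choose $i$ with $q_i=q$, and put $\lambda=\sin\min\{\psi_i,\pi/2\}$.
From $f>0$ we get $s_i>0$ and $\lambda>\sin\delta$, so $i$ sees $j$.
From $g>0$ and $q\le s_i$ we get $r<D+s_i^2/b$.
Thus $i$ has an alarm. In particular, $\min\{f,g\}\le0$ initially.

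At almost every such time, $s_i'=-b$ and $d_i'=0$.
If $\psi_i<\pi/2$, then $s_j\sin\psi_j\le q_j\le q_i=s_i\sin\psi_i$, so Lemma~\ref{lem:kin} gives $\psi_i'\le0$ and hence $\lambda'\le0$.
If $\psi_i\ge\pi/2$, then $\lambda=1$ is maximal and $\lambda'=0$.
In both cases $q'\le-b\lambda$.
Since $m'\ge-b$,
\[f'\le-b\lambda+b\sin\delta\le0 .\]
By \eqref{eq:closing}, $-r'\le2q=2q\lambda$ if $\psi_i\ge\pi/2$.
Otherwise $-r'\le q_j\le q\le2q\lambda$, because $\lambda>1/2$.
Hence $g'\le-2q\lambda-r'\le0$.
\end{proof}

\begin{thm}[Fleet safety]\label{thm:main}
If $\gamma\ge3\pi/2$, then no run of Model~\ref{mod:stop} has a collision, for any number of robots and any $A,b,V,\Omega,D$.
\end{thm}

\begin{proof}
A run for a wider view is also a run for $\gamma=3\pi/2$, so let $\delta=\pi/4$.
Consider a pair at a time with $r<D$.
By \eqref{eq:inv}, $q\le m\sin\delta$.
If $m=0$, then $r'=0$.
Otherwise a robot $j$ of speed $m$ has $\psi_j\le\delta$, and \eqref{eq:closing} gives
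\[r'\ge m\cos\delta-q\ge m(\cos\delta-\sin\delta)=0 .\]
Now (DI) applied to $D-r$ shows that $r\ge D$ always.
\end{proof}

\subsection{Necessity of $270^\circ$}

\paragraph{Modeling}
A \emph{$B$-net} is a supervisor that, at each instant, either passes on the command of a robot's planner or replaces it by one with $\|p_i''\|\le B$.
It must pass on all commands of a robot that has not yet seen any other robot.
Apart from that, it may brake, swerve, or speed up, and it may use memory, randomness, and the state of the whole fleet.
Overriding the planner by straight braking is a $b$-net.
As in \cite{mitsch}, planners are nondeterministic, and a net is safe only if it is safe for all their choices.

\paragraph{Identification of Unsafe Controls}
One robot spirals around the other while keeping it on the edge of its blind cone.
Once in front, it weaves from side to side, so that it recedes at only $\sigma$ times its speed.
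For $\delta>\pi/4$ there are speed ratios large enough for overtaking and small enough for the follower to catch up.

\paragraph{Verification}

\begin{thm}[Collision below $270^\circ$]\label{thm:attack}
Let $\pi<\gamma<3\pi/2$. Choose $0<\xi\le1/25$ such that $y=(1-3\xi)\tau-\xi>1$, and suppose that
\begin{equation}\label{eq:attack}
\frac{V^2}{B}\ge\frac{4D}{\sigma^2\xi^2}\exp\frac{2\pi}{\sqrt{y^2-1}} .
\end{equation}
If $A$ and $\Omega$ are large enough, then under every $B$-net two robots that start at rest can collide.
\end{thm}

Such a $\xi$ exists because $\tau>1$. The same collisions occur with any narrower view, so the theorem covers all $\gamma<3\pi/2$.

\begin{proof}
Identify the plane with $\mathbb C$ and write $p_2-p_1=re^{\mathrm i\theta}$.
We select planner commands, assume that $r\ge D$ forever, and derive a contradiction.
Let $u=\sigma V/(1-3\xi)$.
Then $V\sin\delta=(y+\xi)u$, so $\sigma V<u<V$.

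\emph{Start.}
The robots begin at distance $D$ and steer so that $d_1=-e^{\mathrm i(\theta-\delta)}$ and $d_2=e^{\mathrm i(\theta+\delta)}$.
Then $\psi_1=\psi_2=\delta$, so the net does not act.
They accelerate to the speeds $u$ and $V$ within time $D/(2V)$, after which $r\le2D$.
Reset the clock, and rotate the coordinates so that $\theta=\delta$ and $p_1'=-u$.

From now on planner 1 requests constant velocity. Whatever the net does, $|p_1'+u|\le Bt$.
Planner 2 requests speed $V$ and heading $e^{\mathrm i(\theta+\vartheta)}$ with $|\vartheta|\le\delta$.
Robot 2 thus never sees robot 1 and is never overridden.
For $t\le t_{\max}=\xi u/B$ we have
\[r'=V\cos\vartheta+u\cos\theta+e_1,\qquad r\theta'=V\sin\vartheta-u\sin\theta+e_2,\qquad |e_1|,|e_2|\le\xi u .\]
For $\vartheta=\pm\delta$ this gives
\begin{equation}\label{eq:polar}
(1-4\xi+\cos\theta)u\le r'\le(1-2\xi+\cos\theta)u,\qquad \pm r\theta'\ge(y\mp\sin\theta)u>0 .
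\end{equation}

\emph{Overtaking.}
Hold $\vartheta=\delta$ until $\theta=\pi$.
By \eqref{eq:polar}, $\theta$ increases and $\ln r$ grows by at most
\[\int_\delta^\pi\frac{1+\cos\theta}{y-\sin\theta}\,d\theta\le\int_0^{2\pi}\frac{d\theta}{y-\sin\theta}+\ln\frac{y-\sin\delta}{y}\le\frac{2\pi}{\sqrt{y^2-1}} .\]
So $r\le R:=2D\exp(2\pi/\sqrt{y^2-1})$ throughout this phase.
Note that $1-4\xi-\sigma>1/8$.
While $\theta\le\pi-\delta$, we have $r'\ge u/8$, so this part takes at most $8R/u$.
Afterwards $r\theta'\ge(y-\sin\delta)u\ge u/8$, because $y-\sin\delta=\tau(1-3\xi-\sigma)-\xi$.
This part takes at most $8\delta R/u\le13R/u$.

\emph{Weaving.}
Choose $\alpha\in(0,\pi/4)$ with $\cos2\alpha\ge1-\xi$.
When $\theta$ rises to $\pi+\alpha$, move $\vartheta$ linearly to $-\delta$ within a short time $h$.
When $\theta$ then falls to $\pi-\alpha$, move $\vartheta$ back to $\delta$ in the same way, and repeat.
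We always have $|r'|\le2V$ and $|\theta'|\le2V/D$.
For small $h$, therefore, $|\theta-\pi|\le2\alpha$ throughout, and consecutive switches begin at least $\alpha D/V$ apart.
On a bounded time interval, the total duration of the switches thus tends to zero with $h$, uniformly over all nets.
Between switches, \eqref{eq:polar} gives $r'\le-\xi u$.
So for small $h$, we reach $r<D$ within time $R/(\xi u)$.

The two phases take at most $(21+1/\xi)R/u\le2R/(\xi u)$.
By \eqref{eq:attack} and $u>\sigma V$, this is less than $t_{\max}$, so the estimates were valid throughout.
The commands need only $A\ge2V^2/D$ and $\Omega\ge2V/D+\pi/h$.
\end{proof}

Planner 2 needs no hidden sensor. The feedback in the proof merely selects one of the command sequences that it is allowed to issue.

\subsection{Fleet Safety Between $180^\circ$ and $270^\circ$}

Throughout this subsection $\pi/4<\delta<\pi/2$, and we keep Model~\ref{mod:stop}.

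\paragraph{Identification of Safe Constraints}
The invariant shows that every collision is preceded by an overtaking of the kind just constructed.

\begin{lem}[Structure of a collision]\label{lem:structure}
Suppose that a run of Model~\ref{mod:stop} has a collision.
Then there are a pair and times $t_0<T$ with $r(T)=\min_{[0,T]}r<D$ and $r'(T)<0$, where $r(T)$ can be taken arbitrarily close to $D$, such that the following holds for $u=s_1$, $w=s_2$, and $\psi=\psi_1$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item On $(t_0,T]$, robot 1 moves and brakes straight, $\psi>\delta$, $\psi_2\le\delta$, and $w>u$.
\item On $(t_0,T]$, the ratio $w/u$ increases strictly, and $u\sin\min\{\psi,\pi/2\}\le w\sin\delta$.
\item $\psi(t_0)=\delta$, $\psi(T)>\pi-\delta$, and $\sigma w(T)<u(T)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $r$ is $C^1$, Sard's theorem provides regular values of $r$ just below $D$.
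Let $T$ be the first time at which $r$ takes such a value.
Then $r'(T)<0$, so some robot, which we call 1, has $u>0$ and $\psi>\pi/2$ at $T$.
Let $t_0\ge0$ be least such that
\begin{equation}\label{eq:three}
u>0,\qquad r<D+u^2/(2b),\qquad \psi>\delta
\end{equation}
hold on $(t_0,T]$. There robot 1 has an alarm and brakes straight.
Also $q>u\sin\delta>u/\sqrt2$, so the second alternative of \eqref{eq:inv} fails, and $q\le m\sin\delta$.
This forces $m=w>u$ and $\psi_2\le\delta$, and it gives the inequality in (b).
Furthermore $(w/u)'\ge b(w-u)/u^2>0$.

Since $r'\ge-u$, the quantity $r-u^2/(2b)$ is nondecreasing, while $u$ decreases.
So the first two conditions of \eqref{eq:three} also hold at $t_0$.
The third must fail there, by minimality if $t_0>0$ and by the absence of an initial alarm if $t_0=0$. Hence $\psi(t_0)=\delta$.
At $T$ we have $0>r'\ge\sigma w+u\cos\psi$.
This gives $\sigma w<u$ and $\cos\psi<-\sigma$.
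\end{proof}

Overtaking takes time and increases the distance, so a robot that stops quickly is not endangered by it.
To make this quantitative, let
\[\kappa=\frac{V^2}{2bD}\]
be the largest stopping distance in robot diameters, and define
\[I(x)=\int_\delta^{\pi-\delta}\frac{x\,d\theta}{x\tau-\sin\theta},\qquad
K(\gamma)=\inf_{1/\tau<x<1}\frac{(1-\sigma)x^2}{\sigma^2(1-x)^2}\bigl(e^{I(x)}-1\bigr).\]
Since $I$ is decreasing and $(1-x)/x<\tau-1$,
\begin{equation}\label{eq:simple}
K(\gamma)\ge\frac{(1-\sigma)(e^{I(1)}-1)}{(\sin\delta-\cos\delta)^2}>0 .
\end{equation}

\paragraph{Verification}

\begin{thm}[Fleet safety above $180^\circ$]\label{thm:between}
Let $\pi<\gamma<3\pi/2$. A run of Model~\ref{mod:stop} has no collision if at least one of the following holds:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Omega V/b\le\gamma-\pi$;
\item the robots start at rest and $A(1-\cot\delta)\le2b\cos\delta$;
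\item $\kappa<K(\gamma)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose there is a collision and apply Lemma~\ref{lem:structure}.
At $t_0$ we have $\psi_1+\psi_2\le2\delta$.
By Lemma~\ref{lem:kin}, this sum grows at rate at most $\Omega$ on $[t_0,T]$, and $T-t_0\le V/b$.
So $\psi_1+\psi_2\le2\delta+\gamma-\pi=\pi$ at $T$.
Then $r'(T)\ge(w-u)\cos\psi_2\ge0$, a contradiction.

(ii) Let $\mu=1-\cot\delta\in(0,1)$ and $v=\min\{s_1,s_2\}$, and apply (DI) to $h=D+\mu v^2/(2b)-r$.
Suppose that $h>0$. Then $r<D+m^2/(2b)$, so $q>m\sin\delta$ would violate both alternatives of \eqref{eq:inv}.
Hence $q\le m\sin\delta$.
Number the robots so that $s_1=v$. Then $r'\ge\sigma m+v\cos\psi_1$.
If $v=0$ or $\psi_1\le\delta$, then $h'\le\mu vA/b-2\sigma v\le0$.
Otherwise robot 1 has an alarm, and $h'=-\mu v-r'$.
If $\psi_1\le\pi/2$, then $r'\ge0$.
If $\psi_1>\pi/2$, then $v\le m\sin\delta$ and $r'\ge-\mu v$.
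In every case $h'\le0$.

(iii) Suppose there is a collision and apply Lemma~\ref{lem:structure}.
Let $t_1$ be the first time after $t_0$ with $\psi=\pi-\delta$.
Put $z=\sigma w/u$, which increases strictly, and let $x=z(t_1)$.
By (b), $z\ge1/\tau$ when $\psi=\pi/2$, and by (c), $z(T)<1$. So $1/\tau<x<1$.
Lemma~\ref{lem:kin} gives
\[r'\ge u(z+\cos\psi),\qquad r\psi'\le u(z\tau-\sin\psi).\]
On $[t_0,t_1]$ we have $\delta\le\psi\le\pi-\delta$ and $z\le x$, so
\[(z+\cos\psi)(x\tau-\sin\psi)-(x+\cos\psi)(z\tau-\sin\psi)=(x-z)\frac{\sin(\psi+\delta)}{\sigma}\ge0 .\]
Both $x+\cos\psi$ and $x\tau-\sin\psi$ are positive there, because $x>1/\tau>\sigma$. Therefore
\[(\ln r)'\ge\frac{x+\cos\psi}{x\tau-\sin\psi}\,\psi' .\]
The cosine term integrates to zero over $[\delta,\pi-\delta]$, so $r(t_1)\ge e^{I(x)}r(t_0)\ge e^{I(x)}r(T)$.

On $[t_1,T]$ we have $-r'\le u-\sigma w$.
This bound starts at $\sigma w(t_1)(1-x)/x\le\sigma V(1-x)/x$ and decreases at rate at least $b(1-\sigma)$. Hence
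\[\bigl(e^{I(x)}-1\bigr)r(T)\le r(t_1)-r(T)\le\frac{\sigma^2(1-x)^2}{(1-\sigma)x^2}\cdot\frac{V^2}{2b} .\]
Thus $\kappa\ge K(\gamma)\,r(T)/D$. Letting $r(T)\to D$ gives $\kappa\ge K(\gamma)$.
\end{proof}

Near $270^\circ$, condition (iii) matches Theorem~\ref{thm:attack} up to a constant factor.

\begin{thm}[Order of the transition]\label{thm:rate}
There are absolute constants $c_1,c_2,\Delta_0>0$ with the following property.
Let $\gamma=3\pi/2-\Delta$ with $0<\Delta<\Delta_0$, and let
\[F(\Delta)=\Delta^{-3}\exp\bigl(\pi\sqrt{2/\Delta}\bigr).\]
If $\kappa\le c_1F(\Delta)$, then Model~\ref{mod:stop} is collision-free for all $A$ and $\Omega$.
If $\kappa\ge c_2F(\Delta)$ and $A,\Omega$ are large enough, then every $b$-net admits a collision from rest.
\end{thm}

\begin{proof}
Let $a=\tau^2-1=2\sin\Delta/(1-\sin\Delta)$.
Then $2\pi/\sqrt a=\pi\sqrt{2/\Delta}+O(\sqrt\Delta)$, so $F(\Delta)$ has the same order as $a^{-3}e^{2\pi/\sqrt a}$.

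For the second claim, use Theorem~\ref{thm:attack} with $B=b$ and $\xi=\Delta^{3/2}$.
Then $y^2-1=a(1+O(\sqrt\Delta))$, so the exponent in \eqref{eq:attack} is $2\pi/\sqrt a+O(1)$.

For the first claim, assume $\delta\le\pi/3$.
Outside $[\delta,\pi-\delta]$ the integrand of $I(x)$ is at most $1/(1-\sin\delta)\le8$.
Comparing with the integral over a full period gives
\[I(x)+16\pi\ge\frac{2\pi}{\sqrt{\tau^2-x^{-2}}}\ge\frac{2\pi}{\sqrt{a-2(1-x)}}\ge\frac{2\pi}{\sqrt a}+\frac{2\pi(1-x)}{a^{3/2}},\]
where the last two steps use convexity.
Since $e^t\ge t^2/2$ for $t\ge0$,
\[e^{I(x)}\ge e^{-16\pi}(1-x)^2a^{-3}e^{2\pi/\sqrt a}.\]
For small $\Delta$ we also have $e^{I(x)}-1\ge e^{I(x)}/2$ and $(1-\sigma)x^2/\sigma^2\ge1/4$.
So $K(\gamma)$ exceeds a constant multiple of $F(\Delta)$, and Theorem~\ref{thm:between}(iii) applies.
\end{proof}

\section{Refined Models for Safety Verification}
\label{sec:refined}

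Model~\ref{mod:stop} assumes continuous sensing, equal brakes, and straight stops.
We relax these assumptions one at a time.
In this section all fleets start at rest without collision.

\subsection{Asynchronous Sampled Control}

\begin{model}[Sampled stop rule]\label{mod:sampled}
Each robot reads its sensor at time $0$ and then at its own times, at most $\varepsilon$ apart.
If it sees a robot at center distance less than
\[R(s_i)=D+(s_i+A\varepsilon)^2/b+2V\varepsilon,\]
it brakes straight until the next reading, and may turn on the spot once it is at rest.
Otherwise its planner is free until the next reading.
\end{model}

\begin{thm}[Fleet safety for asynchronous controllers]\label{thm:sampled}
Let $\gamma_0$ be a field of view for which Theorem~\ref{thm:main} or Theorem~\ref{thm:between} applies.
If $\gamma>\gamma_0+2\varepsilon(\Omega+V/D)$, then Model~\ref{mod:sampled} is collision-free.
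\end{thm}

\begin{proof}
Let $\delta_0=\pi-\gamma_0/2$, and choose $D_0\in(0,D)$ with $\delta+\varepsilon(\Omega+V/D_0)\le\delta_0$.
Follow a pair for as long as $r\ge D_0$.
Suppose that at some time $s_i>0$, $\psi_i>\delta_0$, and $r<D+s_i^2/b$.
Lemma~\ref{lem:kin} gives $\psi_i'\le\Omega+V/D_0$, and we have $s_i'\le A$ and $r'\ge-2V$.
So at its last reading, robot $i$ had $\psi_i>\delta$ and $r<R(s_i)$, and it is braking straight.
The motion of the pair is therefore a two-robot run of Model~\ref{mod:stop} with view $\gamma_0$.
Hence $r\ge D$, and $r$ never reaches $D_0$.
\end{proof}

\subsection{Unequal Brakes}

If the robot in front can brake harder than its follower, the proof of Lemma~\ref{lem:inv} breaks down.
With the passive safety margin $M(s)=s^2/(2b)+Vs/b$ of \cite{mitsch}, the angle $270^\circ$ survives a substantial mismatch.

\begin{model}[Stop rule with unequal brakes]\label{mod:unequal}
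Replace the bound $s_i'\ge-b$ in \eqref{eq:dyn} by $s_i'\ge-kb$, where $k\ge1$.
At almost every time at which a moving robot $i$ sees another at center distance less than $D+M(s_i)$, it has $s_i'\le-b$ and $d_i'=0$.
\end{model}

\begin{thm}[Fleet safety despite unequal brakes]\label{thm:unequal}
If $3\pi/2\le\gamma<2\pi$ and $k\sin\delta\le1$, then Model~\ref{mod:unequal} is collision-free.
In particular, $270^\circ$ suffices for $k\le\sqrt2$.
\end{thm}

\begin{proof}
Fix a pair, and call $i$ \emph{exposed} if $s_i>0$ and $r<D+M(s_i)$.
A robot at least as fast as an exposed robot is exposed.
While $i$ brakes,
\begin{equation}\label{eq:mono}
r-M(s_i)\quad\text{and}\quad s_j\sin\delta-s_i\quad\text{are nondecreasing.}
\end{equation}
Suppose that $i$ is exposed and sees $j$ at time $t$.
Let $t_0$ be least such that this holds on $(t_0,t]$, and call $t_0$ the \emph{onset}.
Robot $i$ brakes straight on this interval, so by \eqref{eq:mono} it is exposed at $t_0$ too.
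Hence $t_0>0$ and $\psi_i(t_0)=\delta$.
If $\psi_i$ reaches $\pi/2$ in $(t_0,t]$, we say that $i$ is \emph{overtaken} at the first such time $t_1$.
By uniform continuity, a compact time interval contains only finitely many overtakings.

\emph{Claim: when $i$ is overtaken, $\psi_j\le\delta$ and $s_j\sin\delta\ge s_i$.}
At $t_1$ we have $s_j\sin\psi_j\ge s_i$, since otherwise Lemma~\ref{lem:kin} would make $\psi_i$ decrease just before $t_1$.
So $s_j\ge s_i$, robot $j$ is exposed, and it suffices to show $\psi_j(t_1)\le\delta$.
Take the earliest overtaking at which this fails, and let $t_2$ be the onset for $j$.
Both robots brake straight on $[\max\{t_0,t_2\},t_1]$.
By Lemma~\ref{lem:kin}, $\psi_i+\psi_j$ is nonincreasing there, so it exceeds $\pi/2+\delta$ at the left endpoint.
If $t_2\ge t_0$, then $\psi_i(t_2)>\pi/2$, contrary to the choice of $t_1$.
So $t_2<t_0$ and $\psi_j(t_0)>\pi/2$.
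Then $j$ was overtaken in $(t_2,t_0)$, where the claim holds and gives $s_i\sin\delta\ge s_j$.
By \eqref{eq:mono} this persists until $t_1$, contradicting $s_j(t_1)\ge s_i(t_1)>0$.

Now suppose that $r(T)<D$ and $r'(T)<0$.
Some robot $i$ has $s_i>0$ and $\psi_i>\pi/2$ at $T$.
It is exposed, so it was overtaken at some $t_1<T$ and has been exposed and braking since.
By the claim and \eqref{eq:mono}, $s_j\sin\delta\ge s_i$ on $[t_1,T]$, and $j$ is exposed there.
Whenever $\delta<\psi_j<\pi/2$, robot $j$ therefore holds its course, and $\psi_j'\le(s_i-s_j\sin\delta)/r\le0$.
So $\psi_j\le\delta$ on $[t_1,T]$, and
\[r'(T)\ge s_j\cos\delta-s_i\ge s_j(\cos\delta-\sin\delta)\ge0 .\]
This is a contradiction, so (DI) applies to $D-r$.
\end{proof}

\subsection{Steering While Braking}

If the net controls only the brakes, then the tolerable blind spot is set by the ratio of acceleration to braking.
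We add the other robot's stopping distance to the margin, as in passive friendly safety \cite{macek,mitsch}.

\begin{model}[Braking with free steering]\label{mod:curves}
The dynamics are \eqref{eq:dyn}.
At almost every time at which a moving robot $i$ sees another at center distance less than $D+(s_i^2+V^2)/(2b)$, it has $s_i'=-b$.
\end{model}

\begin{thm}[Fleet safety with free steering]\label{thm:curves}
Let $\pi<\gamma<2\pi$. Model~\ref{mod:curves} is collision-free for all $\Omega$ if and only if $A\le b\cos\delta$.
\end{thm}

\begin{proof}
Let $A\le b\cos\delta$ and $h=D+(s_1^2+s_2^2)/(2b)-r$.
Then $h'=\sum_is_i(s_i'/b-\cos\psi_i)$.
When $h>0$, each moving robot either brakes or has $\psi_i\le\delta$.
So both terms are nonpositive, and (DI) gives $h\le0$.

Let $A>b\cos\delta$. Park robot 2, and let robot 1 accelerate at rate $A$ from distance $D$ while keeping $\psi_1=\delta$.
When it reaches speed $V$, the gap $r-D$ equals $V^2\cos\delta/(2A)$, which is less than its stopping distance $V^2/(2b)$.
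It now brakes and turns to face robot 2.
For large $\Omega$ the turn takes arbitrarily little time, and the robots collide.
\end{proof}

\section{Liveness Verification}

A safety net should not achieve safety by forbidding motion.
We verify liveness in the existential sense used in \cite{mitsch}, namely that some run achieves the task.

\begin{thm}[Preservation of plans]
Consider a motion of the fleet from rest, over a bounded closed time interval, that satisfies \eqref{eq:dyn} and keeps all center distances above $D$.
Slowed down by a large enough constant factor, it is a run of Model~\ref{mod:stop} in which no planner is overridden.
The same holds for Model~\ref{mod:sampled} if all distances stay above $R(0)$.
\end{thm}

\begin{proof}
Slowing down preserves \eqref{eq:dyn} and the minimum distance, which is attained.
It makes all speeds uniformly small, so the thresholds $D+s^2/b$ and $R(s)$ eventually lie below that minimum.
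\end{proof}

Finding such a motion, and avoiding deadlock, remains the task of the planners.

\section{Interpretation of Verification Results}

Table~\ref{tab:values} evaluates Theorem~\ref{thm:between}, using \eqref{eq:simple} for the last column.
For instance, robots that start at rest and accelerate no harder than they brake are safe with $225^\circ$, at any speed and turn rate.

\begin{table}[h]
\centering\small
\caption{Safe upper limits for Model~\ref{mod:stop}, rounded down. Meeting any one limit in a row suffices.}
\label{tab:values}
\begin{tabular}{cccc}
\toprule
$\gamma$ & $\Omega V/b$ & $A/b$ (start at rest) & $V^2/(2bD)$\\
\midrule
$210^\circ$ & 0.52 & 0.70 & 0.31\\
$225^\circ$ & 0.78 & 1.30 & 1.5\\
$240^\circ$ & 1.04 & 2.36 & 10\\
$255^\circ$ & 1.30 & 5.2 & 400\\
$270^\circ$ & no limit & no limit & no limit\\
\bottomrule
\end{tabular}
\end{table}

As an example with sampling, take $D=0.7\,\mathrm m$, $V=2\,\mathrm{m/s}$, $b=1\,\mathrm{m/s^2}$, $\Omega=1.5\,\mathrm{rad/s}$, and $\varepsilon=0.05\,\mathrm s$.
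Then $\kappa<3$, so we may use $\gamma_0=240^\circ$.
Theorem~\ref{thm:sampled} adds just under $25^\circ$.
A sensor covering $265^\circ$ thus protects any number of such robots.

The last column also shows how to read the threshold.
It is the least angle that needs no assumption on speed, acceleration, or turn rate.
Slightly below it, collisions require stopping distances that are enormous compared with the robots.

\section{Conclusion and Future Work}

Avoiding what one sees does not by itself make a fleet safe, and the passive orientation controller of \cite{mitsch} admits collisions with any blind spot.
With straight emergency stops and equal brakes, $270^\circ$ is exactly the field of view that is safe for all parameter values.
No net of bounded emergency acceleration that waits for a first sighting improves on this angle.

Theorem~\ref{thm:attack} lets the planners be more agile than the net, and the threshold for nets that may steer as sharply as the planners remains open.
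So does the effect of heading drift during a stop.
Finally, invariant \eqref{eq:inv} is semialgebraic in the positions, speeds, and headings, which makes Theorem~\ref{thm:main} a natural candidate for a mechanized proof in differential dynamic logic.

\end{document}
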